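# Ensemble Sampling of Linear-Gaussian Dynamics Can Require Nearly Quadratically Many Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning often replaces the posterior in posterior sampling reinforcement learning (PSRL) by a persistent ensemble of $N$ dynamics models. Wang, Chen and Murphy (2023) asked how the bandit guarantees for such ensembles carry over to reinforcement learning. We study this question for standard ensemble sampling, with uniform selection and no variance inflation, in episodic MDPs whose unknown part is a linear-Gaussian model with $d$ features and a Gaussian prior. For every $N$ and all large $d$, we construct an MDP of horizon 8 whose normalized Bayesian regret per episode is $\Omega(\min\{1,d^2/(N\log d)\})$ forever, although exact PSRL has $\tilde O(\sqrt K)$ regret over $K$ episodes. This MDP has polynomially many outputs, polynomially large features and exponentially many actions. An upper bound for the whole class, under exact planning, shows that the term $d^2/N$ is tight up to logarithmic factors. With a single output, where there are only $d$ unknown parameters, we prove the lower bound $\Omega(\min\{1,d^{7/6}/N\})$.

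## 1. Introduction

PSRL (Strens, 2000; Osband et al., 2013) draws a new model from the posterior in every episode and acts optimally for it. Practical methods keep a fixed number of models, update all of them, and select one at random. The PS-MBPO algorithm of Wang et al. (2023) has this form.

To support the design, Wang et al. point to a bound for Gaussian linear bandits. With $A$ arms and $N$ models, the regret over $K$ rounds is $\tilde O(\sqrt K+K\sqrt{A/N})$ (Lu & Van Roy, 2017; Qin et al., 2022). They leave open what happens in reinforcement learning (RL).

A natural guess is that about $d$ models suffice when the dynamics are learned by linear regression on $d$ features. In linear bandits, $O(d\log K)$ models with inflated perturbations give $\tilde O(\sqrt K)$ regret, while $d/2$ models can fail (Janz et al., 2026). The latter is the largest dimension-dependent lower bound that we know of.

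The guess fails in RL, even when each model is an exact posterior sample under every non-adaptive experiment. The models choose the data, and so they shape the posterior precision matrix, which has order $d^2$ free entries. An MDP can use these entries to turn nearly $d^2$ models pessimistic while learning nothing about whether their pessimism is justified. Exploration then stops permanently.

Our contributions, all for linear-Gaussian MDPs and standard ensemble sampling, are:

1. We prove a worst-case lower bound of order $\min\{1,d^2/(N\log d)\}$ on the normalized regret per episode, using polynomially many outputs. It holds for every planner that returns deterministic, roughly optimal policies for the selected model (Theorem 1).
2. We prove an upper bound under exact planning whose ensemble-size term matches up to logarithms. The number of outputs enters this term only logarithmically (Theorem 2).
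3. We show that with one output, the required number of models can still exceed the number of unknown parameters by a polynomial factor (Theorem 3).

## 2. Preliminary and Backgrounds

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Distances between matrices are Frobenius distances. The positive constants $c_0,C,d_0$ are universal.

**Linear-Gaussian MDPs.** An instance has a Borel state space, finitely many actions, horizon $H$, a known initial distribution and known rewards $r(s,a)\in[0,R_{\max}]$. We put $B=HR_{\max}$. A known feature map $\phi(s,a)\in\mathbb R^d$ has norm at most $L$, where $L\ge1$.

The only unknown is a matrix $W\in\mathbb R^{p\times d}$ with independent $\mathcal N(0,1)$ entries, shared by all steps. At step $h$ the agent observes
$$y_h=W\phi(s_h,a_h)+\varepsilon_h,\qquad \varepsilon_h\sim\mathcal N(0,I_p).$$
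The next state is drawn from a known kernel given $(s_h,a_h,y_h)$. The choice $s_{h+1}=y_h$ gives the dynamics studied by Kakade et al. (2020) and Fan & Ming (2021).

Let $Bv(W,\pi)$ be the expected return of a policy $\pi$, and let $v^\star(W)=\max_\pi v(W,\pi)$. The Bayesian regret of the policies $\pi_1,\dots,\pi_K$ is
$$\mathcal{BR}(K)=B\sum_{k=1}^K\mathbb E\big[v^\star(W)-v(W,\pi_k)\big].$$

**Ensemble sampling.** We use the update of Lu & Van Roy (2017). Draw $W_1^1,\dots,W_1^N$ independently from the prior. Before episode $k$, set
$$\Lambda_k=I+\sum_t\phi_t\phi_t^\top,\qquad W_k^j=\Big(W_1^j+\sum_t(y_t+\xi_t^j)\phi_t^\top\Big)\Lambda_k^{-1}.\tag{1}$$
The sums run over the steps of earlier episodes. The perturbations $\xi_t^j\sim\mathcal N(0,I_p)$ are independent and drawn once. If the features are deterministic, the members are independent posterior samples given the data.

In episode $k$, the agent selects $J_k$ uniformly from $[N]$. A *planner* then computes a deterministic policy from $W_k^{J_k}$, the data and independent random seeds. It plays the role of $q(\pi|\mathcal M,\mathcal D_{\mathcal E})$ in Wang et al. (2023).

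We call the planner *exact* if its policy is always optimal for the selected model. We call it *admissible* if the policy's return in that model is always within $B/5$ of optimal. An admissible planner may keep any number of policies per model.

## 3. Method and Results

We first state the bounds and then describe the hard instances. The proofs are in Appendix B.

### 3.1. The price of a finite ensemble

**Theorem 1.** *For every $d\ge d_0$, $N\ge1$ and $H\ge8$, there is a linear-Gaussian MDP with $p\le d^{24}$ and $L\le Nd^{37}$ on which ensemble sampling with any admissible planner satisfies*
$$\mathcal{BR}(K)\ge c_0BK\min\Big\{1,\frac{d^2}{N\log d}\Big\}\qquad\text{for all }K\ge1.$$

For the converse, let $\kappa$ be the dimension of the span of the matrices $\phi(s,a)\phi(s,a)^\top$, and assume $\kappa\ge1$. We always have $\kappa\le d(d+1)/2$. One-hot features have $\kappa\le d$.

**Theorem 2.** *Let $\iota=\log(2KHLdp)$. In every linear-Gaussian MDP, ensemble sampling with an exact planner satisfies*
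$$\mathcal{BR}(K)\le CB\iota\Big(\sqrt{d(d+p)K}+\frac{\kappa K}{N}\Big).$$
*Exact PSRL satisfies the same bound without the second term.*

Consider all MDPs within the parameter ranges of Theorem 1, and take $K\ge N^2d^{25}$. Under exact planning, the two theorems give
$$c_0\min\Big\{1,\frac{d^2}{N\log d}\Big\}\le\sup_{\text{MDP}}\frac{\mathcal{BR}(K)}{BK}\le \min\Big\{1,O\Big(\frac{d^2\log(KH)}{N}\Big)\Big\}.$$

A superlinear requirement remains when there is only one output.

**Theorem 3.** *For every $d\ge d_0$, $N\ge1$ and $H\ge8$, there is a linear-Gaussian MDP with $p=1$ and $L\le Nd^{25}$ on which ensemble sampling with any admissible planner satisfies*
$$\mathcal{BR}(K)\ge c_0BK\min\{1,d^{7/6}/N\}\qquad\text{for all }K\ge1.$$

**Remark 1.** No bound of the form $B\cdot\tilde O(\mathrm{poly}(d,H)\sqrt K+K\sqrt{d/N})$ holds in this class, even for $p=1$. Here $\tilde O$ hides powers of $\log(KHLdN)$. To see this, take $H=8$, $N=\lceil d^{7/6}\rceil$ and $K$ a large power of $d$ in Theorem 3.

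### 3.2. A template for hard instances

Both constructions use integers $m$ and $n$, where $m$ has order $d$ and $n$ is the number of models that the MDP can defeat. Set
$$\ell=3\sqrt{\log m},\qquad \delta=\min\Big\{\frac14,\frac n{2N}\Big\},\qquad \eta=\frac1{Nm^{24}},\qquad \eta_0=\frac{\eta}{1000d}.$$

We name some distinct entries of the first row of $W$: two scalars $w,u$ and two vectors $x,z\in\mathbb R^m$. The same letters refer to the columns containing these entries. We write $\theta=(x,z)$.

Choose $\omega$ so that $[0,\omega]$ has Gaussian measure $\delta$. Cut $\mathbb R$ into $m$ intervals of equal Gaussian measure. The *class* $c(W)\in[m]$ is the index of the interval containing $u$. The *promising* models form the set
$$\mathcal G=\{W\in\mathcal K:\ w\in[0,\omega],\ z_{c(W)}\ge-\ell\}.$$
Here $\mathcal K$ is a bounded set, specified below, whose prior probability given $w\in[0,\omega]$ tends to one.

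**Example 1 (stay or declare).** At step 1 the agent either *stays* or *declares* a matrix $\hat W$ from a finite $\eta_0$-net of $\mathcal G$ contained in $\mathcal G$. Later actions have no effect. The state records everything that has happened in the episode, and all features not specified below are zero.

- If the agent stays, it receives $R_{\max}/2$ at each of steps $5,\dots,H$.
- If it declares, step 2 is a test called the *gate*.
- If the gate opens, step 3 is an *audit*. Its feature is $L\psi$, where $\psi$ is a uniformly random unit vector and $L=20\sqrt p/\eta_0$. If $\|y/L-\hat W\psi\|\le2\eta_0$, the agent receives $R_{\max}$ at each of steps $5,\dots,H$.
- All other rewards are zero.

Each construction satisfies two conditions.

**(G1)** If $W\in\mathcal G$ and the declaration is within $\eta_0$ of $W$, then under $W$ the gate opens with probability $1-o(1)$, uniformly as $d\to\infty$.

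**(G2)** Only audits have features that involve the columns $w$ and $u$.

A promising model therefore expects a large reward from declaring itself, and a model far from $\mathcal G$ stays. Our goal is to push every promising member out of $\mathcal G$ before any audit occurs. After that, no informative data are collected.

### 3.3. Two instantiations

**Many outputs.** Take
$$m=\lfloor(d-3)/4\rfloor,\quad n=\lfloor10^{-6}m^2/\log m\rfloor,\quad T=m^2,\quad\gamma=m^{-7},\quad p=m^{24}.$$
Reserve one further column $g$ as a clock, and two blocks $U,U'$ of $m$ columns each as memory. Let
$$\mathcal K=\{\|W\|_F\le p,\ \ p/2\le\|We_g\|^2\le2p\}.$$

Given a declaration and an observation $y$, define $X_i=\langle\hat We_i,y\rangle/(p\sqrt\gamma)$. The *reading* of column $i$ is the integer nearest to $X_i/\gamma$.

The gate uses the feature $\sqrt\gamma e_g$ and opens if $X_g\ge1/4$. If it stays closed, let $c=c(\hat W)$ and proceed as follows.

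- **Write.** If the reading of $g$ is below $T$, step 3 uses the feature $\sqrt\gamma(\operatorname{sign}\hat x,e_c)$ on $(U,U')$.
- **Read and steer.** Otherwise, step 3 uses the feature $\sqrt\gamma(0,e_c)$ on $(U,U')$. Let $\Gamma\in\mathbb Z^m$ collect the resulting readings of the columns of $U$. Step 4 uses the feature $(\Gamma/\|\Gamma\|,e_c)$ on $(x,z)$, with the convention $0/0=0$.

The correlation between a posterior sample and the truth reveals the precision matrix. That matrix can therefore act as a memory across episodes, although the state is reset in each one. The MDP uses it to add up the sign vectors of the promising members of each class. One observation along this sum then lowers $z_c$ for order $m/\log m$ members at once. There are $m$ classes, so order $m^2/\log m$ members are defeated.

**One output.** Take $m=\lfloor(d-2)/2\rfloor$, $b=\lfloor m^{1/6}\rfloor$, $n=bm$ and $\alpha=\sqrt b\,(\log m)/m$. Let
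$$\mathcal K=\{\|W\|_\infty\le\log m,\ \ m/2\le\|x\|^2\le2m\},$$
where $\|W\|_\infty$ is the largest absolute entry. The gate uses the feature $(\alpha\hat x,e_{c(\hat W)}/\sqrt b)$ on $(x,z)$ and opens if $y\ge\alpha m/4$. Nothing more happens if it stays closed. Here each member is pushed out of $\mathcal G$ by its own first observation.

## 4. Related Works

**Ensemble sampling.** Lu & Van Roy (2017) introduced the algorithm and controlled its adaptivity by a union bound over action counts. Qin et al. (2022) identified an error in the regret analysis and proved a Bayesian bound whose ensemble term scales as $K\sqrt{A/N}$.

For inflated perturbations in linear bandits, Janz et al. (2024; 2026) obtained frequentist guarantees with $O(d\log K)$ members. Hwang & Oh (2026) gave a variant with a smaller ensemble. Janz et al. (2026) also proved the frequentist lower bound for $N\le d/2$, using the fact that the actions stay in the span of the initial members. That argument cannot reach $N>d$.

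Our Lemma 4 replaces the action counts of Lu & Van Roy by a net of precision matrices. It is a matrix counterpart of the common Brownian clock used by Janz et al. (2026), and it controls arbitrary bounded functions of the members.

**Posterior sampling and approximate inference.** Fan & Ming (2021) analyze exact PSRL with Gaussian dynamics. Kakade et al. (2020) analyze optimism in the same type of model. The first term of Theorem 2 follows their arguments, and Lemma 5 adapts their truncated simulation lemma.

Phan et al. (2019) show that an adversarially chosen approximate posterior can stop exploring forever. In our instances, the standard ensemble update produces such an approximation by itself.

**Memory and adaptivity.** Our write rule is the Hebbian rule of Hopfield (1982). The capacity $m/\log m$ per class comes from a signal-versus-interference calculation like that of McEliece et al. (1987). The description-length bounds of Dwork et al. (2015) express the principle behind our upper bound: adaptivity that passes through a short summary causes little bias.

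## 5. Summary and Future Works

For standard ensemble sampling in linear-Gaussian MDPs with polynomially many outputs, the worst-case cost of a finite ensemble is $\min\{1,d^2/N\}$ per episode, up to logarithms. Keeping more roughly optimal deterministic policies per model does not remove this cost.

For one output, our bounds leave the exponent of $d$ between $7/6$ and $2$. It would also be useful to know whether a non-uniform rule for selecting models can reduce the requirement to nearly linear.

## A. Limitations

The hard instances are worst-case constructions. They depend on $N$, though not on $K$. They use exponentially many actions and a known nonlinear map from observations to states. We have not optimized the exponents in $p$ and $L$.

Our results concern the Gaussian update (1), an idealization of the neural ensembles in PS-MBPO. They do not cover inflated perturbations, non-uniform model selection, stochastic policies, or planners that depart far from the selected model.

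## B. Theoretical Analysis

In the lower-bound proofs, "with high probability" means with probability $1-o(1)$ as $d\to\infty$, uniformly in $N$ and $H$. We condition throughout these proofs on the true entry $w$ lying in $[0,\omega]$. This does not affect the other entries.

The symbols $w^j,u^j$ and $\theta^j=(x^j,z^j)$ denote the *initial* entries of member $j$, and $c_j$ denotes its initial class. A member is *active* if $w^j\in[0,\omega]$. We work on the event of Lemma 2. By Lemma 3, it suffices to verify (G1) and (G2), and to show that with high probability no audit ever occurs.

### B.1. Proof of Theorem 1

Condition (G2) holds by construction. In the setting of (G1), $X_g$ has mean at least $1/2-\eta_0$ and variance at most $2/(p\gamma)$. So (G1) holds too. If no member is active, every member stays forever, so we assume that some member is active.

**Step 1: a scripted run.** We define a second run with the same true model, initial members, selections and noises. Put $\sigma_j=\operatorname{sign}x^j$.

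- In each of the first $T$ episodes that select an active member $j$, use the gate feature and the write feature $\sqrt\gamma(\sigma_j,e_{c_j})$. Let $t_j$ count the selections of $j$ among these episodes, and set
$$\Gamma_c=\sum_{j\text{ active}:\,c_j=c}t_j\sigma_j,\qquad\bar\Gamma_c=\Gamma_c/\|\Gamma_c\|.$$
- Afterwards, whenever an active member of an untreated class $c$ is selected, use the gate feature, the read feature for $c$, and the steering feature $(\bar\Gamma_c,e_c)$. Then mark $c$ as *treated*.
- In all other episodes, stay.

We call the episodes in which the script does not stay *rounds*. There are at most $T+m$ rounds.

Let $\mathcal Z$ consist of the selections and all the triples $(w^j,u^j,x^j)$. The scripted features are functions of $\mathcal Z$, so they are deterministic given $\mathcal Z$. Steps 2–4 concern this run.

**Step 2: all readings are exact.** The clock and memory columns form a diagonal block of the precision matrix. At the start of a round this block equals $I+\gamma G$, where $G$ is a positive semidefinite integer matrix with $\operatorname{tr}G\le2m^3$. The entry $G_{gg}$ counts the earlier rounds. Once writing ends, the $(U,U')$ block of $G$ has columns $\Gamma_c$. Reads change only the diagonal of $G$.

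Consider an observation $y=\sqrt\gamma We_{i'}+\varepsilon$ and the selected member $W'$, with $i,i'$ in this block. Given $\mathcal Z$, the $p$ coordinate pairs of $(W'e_i,y)$ are independent centered Gaussian pairs. By (1), each has variances $1$ and $1+\gamma$, and covariance $\sqrt\gamma\,(I-(I+\gamma G)^{-1})_{ii'}$.

Hence $\langle W'e_i,y\rangle/(p\sqrt\gamma)$ has variance at most $4/(p\gamma)$. Its mean differs from $\gamma G_{ii'}$ by at most $\gamma^2\|G\|^2\le\gamma/8$. By Chebyshev's inequality, it deviates from its mean by more than $\gamma/8$ with probability at most $256/(p\gamma^3)=256m^{-3}$.

There are at most $3m^2$ readings, so with high probability no such deviation occurs. By Markov's inequality, with high probability all these observations also satisfy $\|y\|\le p$. Replacing $W'$ by any matrix within distance $\eta$ then changes the statistic by at most $\eta/\sqrt\gamma\le\gamma/8$. The three errors total less than $\gamma/2$. So every declaration within $\eta$ of the selected member gives the reading $G_{ii'}$.

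**Step 3: treated members leave $\mathcal G$.** Each $t_j$ is binomial, with a common mean $\bar t\ge T/n\ge10^6\log m$. With high probability, all $t_j$ lie in $[\bar t/2,2\bar t]$. Condition on the selections and all $(w^j,u^j)$, and assume this event. The conditioning fixes the order in which classes are treated and leaves the $x^j$ independent standard Gaussians.

Fix one of the at most $m$ successive sets of treated classes. Fix also an active member $j$ whose class $c$ is in this set. Let $\bar\Gamma$ be the matrix with columns $\bar\Gamma_{c'}$ for the treated $c'$, and let $\Sigma$ be the inverse precision on $(x,z)$. Define
$$R=\Big(2I+\sum_{\text{treated }c'\ne c}\bar\Gamma_{c'}\bar\Gamma_{c'}^\top\Big)^{-1}.$$
The steering features have Gram matrix $I+\bar\Gamma^\top\bar\Gamma$. The Woodbury and Sherman–Morrison identities give
$$\Sigma_{z_c,x}=-\bar\Gamma_c^\top(2I+\bar\Gamma\bar\Gamma^\top)^{-1}=-\frac{\bar\Gamma_c^\top R}{1+\bar\Gamma_c^\top R\bar\Gamma_c}.$$

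By (1), the member's current value of $(x,z)$ is
$$\Sigma\theta^j+(I-\Sigma)\theta+\Sigma\sum_t\phi_t(\varepsilon_t+\xi_t^j),$$
where the noises are those of the first output. Given $\mathcal Z$, the last two terms are centered Gaussian with total covariance
$$(I-\Sigma)^2+2\Sigma(\Sigma^{-1}-I)\Sigma=I-\Sigma^2.$$
The independent term $\Sigma(0,z^j)$ has covariance at most $\Sigma^2$. So the current value is $\Sigma(x^j,0)$ plus a centered Gaussian vector with covariance at most $I$. In particular, the member's current $z_c$ equals
$$-\frac{\bar\Gamma_c^\top Rx^j}{1+\bar\Gamma_c^\top R\bar\Gamma_c}+\zeta,\tag{2}$$
where $\zeta$ is conditionally centered Gaussian with variance at most one.

The matrix $R$ is independent of the vectors $x^i$ in class $c$. It satisfies $\|R\|\le1/2$ and $\operatorname{tr}R\ge m^2/\operatorname{tr}R^{-1}\ge m/3$. The class has at most $n/m$ active members, so $\sum_{i:c_i=c}t_i^2\le s^2$, where $s^2=4\bar t^2n/m$. Each of the following statements fails with probability $O(m^{-4})$.

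**(a)** $\zeta\le\ell$ and $\|x^j\|^2\le2m$. These are Gaussian tail bounds.

**(b)** $\|\Gamma_c\|\le4\bar t\sqrt n$. The coordinates of $\Gamma_c$ are independent and sub-Gaussian with variance proxy $s^2$. Hence $\mathbb E\exp(\|\Gamma_c\|^2/(4s^2))\le2^{m/2}$, and Markov's inequality applies.

**(c)** $\sigma_j^\top Rx^j\ge m/4$. Write this quantity as $\sigma_j^\top A\sigma_j$, where $A=R\operatorname{diag}(|x^j|)$. The trace of $A$ is a $\sqrt m$-Lipschitz function of $x^j$ with mean at least $\sqrt{2/\pi}\,m/3>0.26m$. Gaussian concentration keeps it within $m/200$ of its mean. The signs are independent of $A$, and $\|A\|_F\le\sqrt m$ when $\|x^j\|^2\le2m$. Lemma 6(i) therefore keeps the quadratic form within $m/200$ of the trace.

**(d)** $(\Gamma_c-t_j\sigma_j)^\top Rx^j\ge-\bar tm/16$. Given $R$ and $x^j$ with $\|x^j\|^2\le2m$, the left side is a Rademacher sum with variance proxy at most $s^2m/2=2\bar t^2n$. Hoeffding's inequality bounds the failure probability by $\exp(-m^2/(1024n))$.

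Statements (c) and (d) give $\Gamma_c^\top Rx^j\ge\bar tm/16$. The denominator in (2) is at most $3/2$. With (a) and (b), the value in (2) is at most
$$-\frac{m}{96\sqrt n}+\ell\le-2\ell.$$
There are at most $nm\le m^3$ choices of member and treated set. So with high probability this bound holds for all of them.

**Step 4: the member selected in each round lies in $\mathcal G$.** Its class $c$ is untreated, so its entry $z_c$ still has its initial value. With high probability this value is at least $-\ell$ for all active members.

Given $\mathcal Z$, the member's clock column is standard Gaussian. When $\|x^j\|^2\le2m$, the representation in Step 3 shows that its expected squared Frobenius norm is at most $2pd$. By Chebyshev's and Markov's inequalities, it lies outside $\mathcal K$ with probability $O(d/p)$. A union bound over the rounds completes this step.

**Step 5: the real run follows the script.** With high probability, every coordinate of every $x^j$ also exceeds $\eta$ in absolute value. Assume all these events, and suppose that the two runs agree before some episode.

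If the selected member is inactive, or active with a treated class, it stays by Step 3 and Lemma 2. Otherwise it lies in $\mathcal G$ by Step 4. By Lemma 1, it declares a matrix within $\eta$ of itself. This matrix has the member's class and, during the writing phase, the signs $\sigma_j$.

By Step 2, $X_g\le(T+m)\gamma<1/4$, so the gate stays closed. The readings are exact, so the episode uses the scripted features. By induction the two runs agree forever, and no audit occurs. Lemma 3 gives $\mathcal{BR}(K)\ge\delta BK/5$, which proves the theorem. $\square$

### B.2. Proof of Theorem 2

Fix an episode $k$ and omit its index. Compute the planner's policy $\pi^i$ for every member $i$ before selecting one. Let $\mathcal F$ be the agent's information at this point, and put
$$\bar v=\frac1N\sum_i\mathbb E[v(W,\pi^i)\mid\mathcal F].$$
The normalized regret of the episode is $\Delta_k=\mathbb E[v^\star(W)-\bar v]$.

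**Step 1: round the precision upward.** Let $Q=KHL^2$ and $\rho=1/(K^2HL^2pdQ)$. The matrix $\Lambda-I$ lies in an operator-norm ball of radius $Q$ in a space of dimension $\kappa$. Cover this ball by at most $(1+4Q/\rho)^\kappa$ balls of radius $\rho/2$, and add $(1+\rho/2)I$ to their centers. This gives a deterministic set $\mathcal S$ with $\log|\mathcal S|=O(\kappa\iota)$, and a choice $\tilde\Lambda\in\mathcal S$ with
$$\Lambda\preceq\tilde\Lambda\preceq\Lambda+\rho I.$$

For the analysis only, take $d$ more observations whose features are the columns of $(\tilde\Lambda-\Lambda)^{1/2}$. Let $\tilde\nu$ be the resulting posterior and $\tilde W^j$ the updated members. Define
$$Z^j=(W^j-W)\Lambda=W_1^j-W+\sum_t(\varepsilon_t+\xi_t^j)\phi_t^\top.$$
By orthogonality of martingale increments, $\mathbb E\|Z^j\|_F^2=2p\,\mathbb E\operatorname{tr}\Lambda\le4pdQ$. For a matrix $\Xi^j$ with independent $\mathcal N(0,2)$ entries,
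$$\tilde W^j-W^j=Z^j(\tilde\Lambda^{-1}-\Lambda^{-1})+\Xi^j(\tilde\Lambda-\Lambda)^{1/2}\tilde\Lambda^{-1}.$$
Therefore $\mathbb E\|\tilde W^j-W^j\|_F\le4\sqrt{\rho pdQ}$. By Lemma 5, $v^\star$ is $2\sqrt HL$-Lipschitz, so
$$\mathbb E|v^\star(\tilde W^j)-v^\star(W^j)|\le8/K.\tag{3}$$

**Step 2: compare the posterior with the ensemble.** For $t\in\{0,1/K,\dots,1\}$, let $f_t=(v^\star-t)_+$. Since $e^{-a}\le1-a/2$ on $[0,1]$, independent samples $W'_1,\dots,W'_N$ from any distribution $\nu$ satisfy
$$\mathbb E\exp\Big(\frac N2\nu(f_t)-\sum_jf_t(W'_j)\Big)\le1.$$
Apply Lemma 4 to the sum of these exponentials over $t$, and then apply Jensen's inequality. For every random grid point $t$, we obtain
$$\mathbb E\,\tilde\nu(f_t)\le\frac2N\sum_j\mathbb Ef_t(\tilde W^j)+\frac{2\log((K+1)|\mathcal S|)}N.$$

Take $t$ to be $\bar v$ rounded up to the grid. Given $\mathcal F$ and the extra observations, $W$ has law $\tilde\nu$. Hence $\Delta_k\le\mathbb E\,\tilde\nu(f_t)+1/K$. Together with (3), this gives
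$$\Delta_k\le\frac2N\sum_j\mathbb E(v^\star(W^j)-\bar v)_++O\Big(\frac1K+\frac{\kappa\iota}N\Big).\tag{4}$$

**Step 3: reduce to prediction errors.** Let
$$D_{ij}=\mathbb E\big[\,|v(W^j,\pi^i)-v(W,\pi^i)|\ \big|\ \mathcal F\big].$$
Since $v^\star(W^j)\ge v(W^j,\pi^i)$ for every $i$, we have $v^\star(W^j)-\bar v\ge-N^{-1}\sum_iD_{ij}$. It follows that
$$(v^\star(W^j)-\bar v)_+\le v^\star(W^j)-\bar v+\frac1N\sum_iD_{ij}.$$
Average over $j$ and use $v^\star(W^j)=v(W^j,\pi^j)$ to get
$$\frac1N\sum_j(v^\star(W^j)-\bar v)_+\le\frac1N\sum_jD_{jj}+\frac1{N^2}\sum_{i,j}D_{ij}.\tag{5}$$
Each term on the right has expectation $\mathbb E|v(W_k^{J},\pi_k)-v(W,\pi_k)|$, where $J$ is uniform and independent of $(\mathcal F,W)$. In the first term $J=J_k$. In the second, $J$ is an independent copy of $J_k$.

**Step 4: sum the prediction errors.** Fix $j,k$ and a unit vector $a\in\mathbb R^p$. The vector $a^\top(W_1^j-W)$ has law $\mathcal N(0,2I_d)$, and Lemma 6(ii) controls the rest of $a^\top Z^j$. Apply both bounds with failure probability $5^{-p}/(2K)$ on a $1/2$-net of the sphere of size at most $5^p$. Since $\log\det\Lambda_{K+1}=O(d\iota)$, there is a number $1\le\beta=O(p+d\iota)$ with
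$$\mathbb P\big(\|(W_k^j-W)\Lambda_k^{1/2}\|^2>\beta\big)\le1/K.$$

Let $\chi_k=\min\{1,\sum_h\phi_{k,h}^\top\Lambda_k^{-1}\phi_{k,h}\}$. By Lemma 5, each term on the right of (5) has expectation at most $1/K+2\sqrt{\beta\,\mathbb E\chi_k}$.

For $A\succeq0$ we have $\det(I+A)\ge1+\operatorname{tr}A$. Thus $\chi_k\le2\log(\det\Lambda_{k+1}/\det\Lambda_k)$, and $\sum_k\chi_k=O(d\iota)$. Summing (4) and applying the Cauchy–Schwarz inequality gives
$$\sum_k\Delta_k=O\big(\sqrt{K\beta d\iota}+K\kappa\iota/N\big),$$
which is the claimed bound.

For exact PSRL with sample $W'_k$, we have $\Delta_k=\mathbb E[v(W'_k,\pi_k)-v(W,\pi_k)]$. The matrix $(W'_k-W)\Lambda_k^{1/2}$ has independent $\mathcal N(0,2)$ entries. So Step 4 applies directly. $\square$

### B.3. Proof of Theorem 3

Condition (G2) holds by construction. In the setting of (G1), the gate observation has variance one and mean at least $\alpha(m/2-1)-(\log m)/\sqrt b\ge\alpha m/3$. Since $\alpha m\to\infty$, (G1) holds.

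Condition on the selections and all $(w^j,u^j)$. Define an auxiliary run that consults the planner only at the first selection of each active member. It stays in all other episodes and skips all audits. We show that, with high probability, this run has three properties:

**(A)** Each active member lies in $\mathcal G$ at its first selection, and hence declares.

**(B)** The gate never opens.

**(C)** At all times after its declaration, member $j$ has $z_{c_j}\le-2\ell$.

By Lemma 2 and induction over episodes, the real run then equals the auxiliary run and contains no audit.

Below, $\lesssim$ hides powers of $\log m$. All estimates hold with high probability, simultaneously over active members and times. Write the precision on $(x,z)$ as $I+E$, and let $\Sigma=(I+E)^{-1}$. Declarations lie in $\mathcal K$, and each class makes at most $b$ of them. Hence, deterministically,
$$\operatorname{tr}E_{xx}\le2nm\alpha^2\lesssim b^2,\qquad E_{zz}\text{ is diagonal and }E_{zz}\preceq I.\tag{6}$$

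Standard Gaussian bounds give $0.9m\le\|x^j\|^2\le2m$. They also give $\|x\|\lesssim\sqrt m$, $|\langle x^j,x\rangle|\lesssim\sqrt m$, and $|\langle x^i,x^j\rangle|\lesssim\sqrt m$ for $i\ne j$. The matrix whose columns are the active $x^j$ has norm $O(\sqrt n)$. All coordinates of $z$ and $z^j$, and all gate noises, are $O(\sqrt{\log m})$.

**Step 1: first selections.** Before member $j$ is first selected, neither $\theta^j$ nor its perturbations have influenced the data. Its current $(x,z)$ is therefore an exact posterior sample, so it is marginally standard Gaussian. A union bound proves (A).

Let $\mu$ be the posterior mean at that time. Given the data, the member's displacement from $\theta^j$ is Gaussian with mean $\mu$ and covariance
$$(I-\Sigma)^2+\Sigma E\Sigma=I-\Sigma\preceq E.$$
Over time, $\mu_x$ is a martingale, and $\mathbb E\|\mu_x\|^2=\mathbb E\operatorname{tr}(I-\Sigma)_{xx}\lesssim b^2$ at the end of the run. Doob's inequality gives $\sup\|\mu_x\|\lesssim b$. Gaussian concentration, (6) and Lemma 1 now show that the declared vector satisfies
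$$\|\hat x^j-x^j\|\lesssim b.\tag{7}$$
Thus $|\langle\hat x^j,x\rangle|\lesssim b\sqrt m$. Every gate observation is therefore $o(\alpha m)$, which proves (B).

**Step 2: later movement of $x$.** By (7), the matrix of declared vectors has norm $\lesssim b\sqrt n$. Since $E\succeq0$,
$$\|E_{xx}\|\lesssim\alpha^2b^2n\lesssim b^4/m,\qquad\|E_{xz}\|\le\sqrt{\|E_{xx}\|\|E_{zz}\|}\lesssim b^2/\sqrt m.$$

Let $D$ be the current $(x,z)$ of member $j$ minus the true $\theta$. By (1),
$$(I+E)D=\theta^j-\theta+M,\qquad M=\sum_t\phi_t(\varepsilon_t+\xi_t^j).\tag{8}$$
Each coordinate of $M$ is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $2$ for a $z$-coordinate, and at most $2n\alpha^2\log^2m\lesssim b^2/m$ for an $x$-coordinate. The maximal sub-Gaussian inequality gives $\|M_z\|_\infty=O(\sqrt{\log m})$ and $\|M_x\|\lesssim b$.

It follows from (8) that $\|D\|\lesssim\sqrt m$. The $x$-rows of (8) then give
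$$D_x=x^j-x+f,\qquad\|f\|=\|M_x-E_{xx}D_x-E_{xz}D_z\|\lesssim b^2.$$

**Step 3: the member stays outside $\mathcal G$.** Suppose that $j$ has declared, and let $c=c_j$. Let $\mathcal C$ be the set of members of class $c$ that have declared. Row $z_c$ of (8) reads
$$(1+E_{z_cz_c})D_{z_c}=O(\sqrt{\log m})-\frac{\log m}m\sum_{i\in\mathcal C}\langle\hat x^i,D_x\rangle.\tag{9}$$
The sum in (9) equals
$$\|x^j\|^2+\sum_{i\in\mathcal C\setminus\{j\}}\langle x^i,x^j\rangle-\sum_{i\in\mathcal C}\langle x^i,x\rangle+\Big\langle\sum_{i\in\mathcal C}x^i,f\Big\rangle+\sum_{i\in\mathcal C}\langle\hat x^i-x^i,D_x\rangle.$$

We have $|\mathcal C|\le b$, and so $\|\sum_{i\in\mathcal C}x^i\|^2\lesssim bm+b^2\sqrt m\lesssim bm$. The last four terms therefore have total size
$$\lesssim b\sqrt m+b^{5/2}\sqrt m+b^2\sqrt m\lesssim m^{11/12}.$$
Hence the sum is at least $m/2$ for large $m$.

By (6), the factor on the left of (9) lies in $[1,2]$. So $D_{z_c}\le-(\log m)/5$, and the member's current entry $z_c+D_{z_c}$ is at most $-2\ell$. This proves (C). Lemma 3 with $n=bm$ completes the proof. $\square$

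### B.4. Technical Lemmas

Lemmas 1–3 concern either instance of Section 3.3, for large $d$. Put $P=(H-4)R_{\max}$, so that $P\ge B/2$.

**Lemma 1.** *In any model $W'$, a declaration farther than $\eta$ from $W'$ has return at most $0.01P$. If $W'\in\mathcal G$, the optimal return is at least $0.99P$. Consequently, an admissible planner given $W'$ declares only matrices within $\eta$ of $W'$, and it declares whenever $W'\in\mathcal G$.*

*Proof.* By Markov's inequality, the audit noise satisfies $\|\varepsilon\|/L\le\eta_0$ except with probability $1/400$. If $W'\in\mathcal G$, declaring a net point within $\eta_0$ therefore earns at least $0.99P$, by (G1).

Now suppose $\|\hat W-W'\|_F>\eta$, so that $\|\hat W-W'\|>\eta/\sqrt d$. Let $a$ be a top right singular vector of the difference. Passing the audit with small noise requires
$$|\langle a,\psi\rangle|\le3\eta_0\sqrt d/\eta=0.003/\sqrt d.$$
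The density of $\langle a,\psi\rangle$ is at most $\sqrt d/2$, so this has probability at most $0.003$. The return is thus at most $0.01P$.

Finally, staying earns $P/2$, and an admissible planner loses at most $B/5\le0.4P$. Both claims about the planner follow. $\square$

**Lemma 2.** *With high probability, the following hold.*

- *Each class has at most $n/m$ active members, and each active member has $|u^j|\le\log m$.*
- *Every $w^j$ is farther than $\eta$ from $0$ and $\omega$.*
- *Every $u^j$ is farther than $\eta$ from all class boundaries.*

*On this event, until the first audit, every declaration by member $j$ has class $c_j$. Member $j$ stays if it is inactive or its current $z_{c_j}$ is at most $-2\ell$.*

*Proof.* Each class count is binomial with mean at most $n/(2m)$. It exceeds $n/m$ with probability at most $e^{-n/(6m)}$. The bound on $|u^j|$ follows from Gaussian tails, since the expected number of active members is at most $n$. The two margin conditions fail with probability $O(Nm\eta)$.

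By (G2) and (1), the entries $w$ and $u$ of each member do not change before an audit. Every matrix within $\eta$ of member $j$ therefore has class $c_j$. In either of the last two cases, no such matrix lies in $\mathcal G$. Now apply Lemma 1. $\square$

**Lemma 3.** *Suppose that, given $w\in[0,\omega]$, with high probability no audit ever occurs. Then $\mathcal{BR}(K)\ge\delta BK/5$ for all $K$.*

*Proof.* Condition on $w\in[0,\omega]$. With high probability, $W\in\mathcal G$ and the true $u$ is farther than $2\eta$ from every $u^j$.

If no audit occurs, Lemma 1 and (G2) show that every declaration has its $u$-entry within $\eta$ of some $u^j$. Every declaration is then farther than $\eta$ from $W$. So every executed policy earns at most $P/2$, while the optimal return is at least $0.99P$.

Regret is nonnegative on all other outcomes. Hence $\mathcal{BR}(K)\ge(1-o(1))\,0.49\,\delta PK\ge\delta BK/5$. $\square$

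**Lemma 4.** *In the setting of Step 1 of Appendix B.2, every nonnegative measurable function $\Psi$ satisfies*
$$\mathbb E\,\Psi(\tilde\nu,\tilde W^1,\dots,\tilde W^N)\le\sum_{G\in\mathcal S,\ G\succeq I}\mathbb E_G\,\Psi(\tilde\nu,\tilde W^1,\dots,\tilde W^N).$$
*Here $\mathbb E_G$ refers to deterministic features with final precision $G$. Under it, the members are independent samples from $\tilde\nu$, given $\tilde\nu$.*

*Proof.* Fix $G$. Run the algorithm for $k-1$ episodes, but stop just before any step that would violate $I+\sum\phi_t\phi_t^\top\preceq G$. Then use the columns of the square root of the remaining difference as further features, so that the final precision is exactly $G$.

Precisions only increase. So on the event $\tilde\Lambda=G$, this experiment coincides with the one in Appendix B.2.

Stack $(\varepsilon_t,\xi_t^1,\dots,\xi_t^N)$ into a standard Gaussian vector $\zeta_t$. Each $\phi_t$ is determined before $\zeta_t$ is drawn. For every fixed matrix $A$ of matching dimensions,
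$$\exp\Big(\mathrm i\sum_{t\le s}\zeta_t^\top A\phi_t+\frac12\sum_{t\le s}\|A\phi_t\|^2\Big)$$
is therefore a bounded martingale in $s$, conditionally on $W$ and the initial members. At the end of the experiment, the second sum equals the constant $\operatorname{tr}(A(G-I)A^\top)$.

This determines the conditional characteristic function of $\sum_t\zeta_t\phi_t^\top$. Its rows are independent $\mathcal N(0,G-I)$ vectors, independent of $W$ and the initial members. The same is true for deterministic features. By (1), the posterior and the members are functions of these variables. Thus $\mathbb E[\Psi\,\mathbf 1\{\tilde\Lambda=G\}]\le\mathbb E_G\Psi$. Summing over $G$ proves the lemma. $\square$

**Lemma 5.** *For any $W,W'$ and $\pi$,*
$$|v(W',\pi)-v(W,\pi)|\le2\sqrt{\mathbb E_{W,\pi}\min\Big\{1,\sum_h\|(W'-W)\phi_h\|^2\Big\}}.$$

*Proof.* Let $\chi$ be the expectation under the root. Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws under $W$ and $W'$. Let $\tau$ be the first step at which the running sum exceeds one. Whether $\tau=h$ is known before $y_h$ is drawn.

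Let $\mathbb P''$ use $W'$ before $\tau$ and $W$ from $\tau$ onward. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P'')\le\chi/2$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb P'')\le\sqrt\chi/2$.

The laws $\mathbb P''$ and $\mathbb P'$ agree until $\tau$, so
$$\mathrm{TV}(\mathbb P'',\mathbb P')\le\mathbb P''(\tau\le H)\le\chi+\sqrt\chi/2.$$
The two distances sum to at most $2\sqrt\chi$, and normalized returns lie in $[0,1]$. $\square$

**Lemma 6 (published concentration bounds).**

*(i) (Rudelson & Vershynin, 2013.) There is a universal $c_1>0$ such that, for uniform $\sigma\in\{\pm1\}^m$, every matrix $A$ and every $t>0$,*
$$\mathbb P(|\sigma^\top A\sigma-\operatorname{tr}A|>t)\le2\exp\big(-c_1\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$

*(ii) (Abbasi-Yadkori et al., 2011.) Let $\phi_t$ be predictable vectors, and let $\zeta_t$ be conditionally $\mathcal N(0,2)$. Put $\Lambda=I+\sum_{t\le s}\phi_t\phi_t^\top$. For every $\delta'\in(0,1)$, with probability at least $1-\delta'$, simultaneously for all $s$,*
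$$\Big\|\Lambda^{-1/2}\sum_{t\le s}\zeta_t\phi_t\Big\|^2\le2\log\det\Lambda+4\log(1/\delta').$$
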